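# Limits of subsampling for logistic generalized additive models with several smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

For given smoothing parameters, and under regularity conditions, optimal subsampling approximates the full-data fit of a generalized additive model (GAM) at the rate $r^{-1/2}$, where $r$ is the subsample size. We study how accurate one subsample can be when it must serve a range of smoothing parameters. We consider logistic GAMs with fixed bases, $d$ smooth terms and $p$ coefficients, and take the root mean squared error of the fitted probabilities in the worst case over datasets with a unique fit. Our lower bounds assume at least $3d+7$ parametric covariates and cover every inverse probability weighted scheme. If each smoothing parameter varies by a fixed factor, the minimax error has exact order $(p/r)^{1/d}$ for $d\ge3$. If the range may be arbitrarily wide, one common smoothing parameter gives the order $(p/r)^{1/2}$, up to a factor $\sqrt{\log(r/p)}$, while with two separate parameters the minimax error does not tend to zero.

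**Keywords** Coresets · Curse of dimensionality · Minimax lower bound · Penalized splines

## 1 Introduction

Subsampling replaces a large dataset by a small weighted part of it. The saving is greatest when a model is fitted many times, as a GAM is while its smoothing parameters are tuned. The subsample is then useful only if its fits follow the full-data fits as those parameters change.

Wang et al. (2018) derive A- and L-optimal subsampling probabilities for logistic regression, and Ai et al. (2021) extend them to generalized linear models. Li et al. (2025) treat GAMs with parametric and smooth terms. Their estimator approaches the full-data estimator at the rate $r^{-1/2}$ for given smoothing parameters, under moment and information conditions.

In the coreset literature, Munteanu et al. (2018) show that approximating the logistic loss at every coefficient vector can require nearly linear size. Curtin et al. (2019), Mai et al. (2021) and Alishahi et al. (2026) give bounds for penalized losses. The upper bounds in these works depend on a measure of separation or on the strength of a penalty on all coefficients. The lower bounds evaluate the loss at adversarial coefficients, which need not be fitted coefficients.

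Reproducing a fit can be much easier. By Carathéodory's theorem, $O(p)$ weighted observations reproduce one fit exactly (see Hanneke et al. 2025). For Gaussian responses, $O(p^2)$ observations reproduce the normal equations, and hence the fits for all smoothing parameters (Maalouf et al. 2019). Giesen et al. (2012) and Blechschmidt et al. (2015) count the stored solutions needed to cover a domain of tuning parameters. The Gaussian case shows that such counts do not give lower bounds for subsamples.

This article shows that for logistic GAMs the worst-case rate is governed by the number of smoothing parameters. With $d\ge3$ parameters, each varying by a fixed factor, error $\varepsilon$ in the fitted probabilities requires of order $p\varepsilon^{-d}$ observations, and this many suffice. Additivity therefore does not protect subsampling from the curse of dimensionality. Over arbitrarily wide ranges, the root-$r$ rate is optimal up to a logarithmic factor for one common parameter, and no rate is possible for two. To our knowledge these bounds are new.

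The lower bounds require $3d+7$ parametric covariates and mild conditions on the weights. Their datasets depend on $r$ and are badly conditioned, so they do not contradict Li et al. (2025). They show how far such guarantees can be extended by any change of sampling design. The upper bounds need only a unique full-data fit, but they use full-data computations and make no claim about speed.

Section 2 states the bounds, Section 3 constructs the worst-case datasets, and Section 4 concludes. Proofs are in the Appendix.

## 2 Minimax subsampling error for GAM

### 2.1 Generalized additive models

Subject $i=1,\dots,n$ has a response $y_i\in\{0,1\}$, parametric covariates $x_i^{(1)}\in[-1,1]^{d_1}$ with $x_{i1}^{(1)}=1$, and non-parametric covariates $x_i^{(2)}\in[0,1]^d$. With $\sigma(\eta)=1/(1+e^{-\eta})$, the model is

$$\mu_i(\beta)=\sigma\Big\{x_i^{(1)\top}\delta+\sum_{j=1}^d f_j(x_{ij}^{(2)})\Big\}=\sigma(X_i^\top\beta).$$

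Each $f_j$ sums to zero over the data and belongs to a fixed space $\mathcal S_j\subset C^2[0,1]$ that contains the constants and has dimension $K_j+1\ge3$. Cubic splines and quadratic polynomials are examples. The vector $\beta$ has $p=d_1+\sum_jK_j$ entries, and we write $\int (f_j'')^2=\beta^\top S_j\beta$.

Let $\ell(y,\eta)=\log(1+e^\eta)-y\eta$. For weights $w_i\ge0$ and $\lambda\in(0,\infty)^d$, define

$$L_w(\beta)=\sum_i w_i\,\ell(y_i,X_i^\top\beta),\qquad Q_w(\beta;\lambda)=L_w(\beta)+\frac12\sum_j\lambda_j\beta^\top S_j\beta,$$

and $\|g\|_w^2=\sum_iw_ig_i^2$. The subscript $n$ denotes the full-data weights $w_i=1/n$.

**Assumption 1** For every $\lambda\in(0,\infty)^d$, $Q_n(\cdot\,;\lambda)$ has a unique minimizer $\hat\beta_\lambda$.

Write $\hat\mu_\lambda=\mu(\hat\beta_\lambda)$. A *scheme of size $r$* is a random weight vector $w$ such that

$$\mathrm E\,\#\{i:w_i>0\}\le r,\qquad \mathrm E\sum_iw_i\le1,\qquad w_i=0\ \text{ or }\ w_i\ge\frac1{2nr}.\tag{1}$$

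Its distribution may depend on the full data in any way. Inverse probability weighting satisfies (1), because probabilities are at most one. This includes sampling with replacement, Poisson sampling, dependent designs, and both algorithms of Li et al. (2025), with $r$ the total subsample size.

The error of the subsample fit at $\lambda^*$, as an approximation to the full-data fit at $\lambda$, is

$$\operatorname{err}(w;\lambda^*,\lambda)=\sup\big\{\|\mu(\beta)-\hat\mu_\lambda\|_n:\ \beta\text{ minimizes }Q_w(\cdot\,;\lambda^*)\big\}.$$

We set it to 1 if there is no minimizer. For the box $\Lambda=\prod_j[\lambda_j^0,R\lambda_j^0]$, the minimax error is

$$\mathcal E(r,R)=\sup_{\text{data},\,\lambda^0}\ \inf_{\text{schemes}}\ \sup_{\lambda\in\Lambda}\ \mathrm E\operatorname{err}(w;\lambda,\lambda).$$

The first supremum is over datasets of any size that satisfy Assumption 1. We also consider two variants.

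- In $\mathcal E^{\rm com}$, the box is replaced by the segment $\{t\lambda^0:1\le t\le R\}$, so that all terms share one smoothing parameter.
- In $\mathcal E^{*}$, the error is replaced by $\inf_{\lambda^*}\operatorname{err}(w;\lambda^*,\lambda)$, so that the subsample may be retuned with hindsight. Clearly $\mathcal E^*\le\mathcal E$.

### 2.2 A general subsampling method for GAM

We first bound the movement of the fitted probabilities, without conditions on the covariates.

**Lemma 1** *Let $\sum_iw_i=1$, and suppose that $Q_w(\cdot\,;\lambda)$ has a minimizer $\beta$. Then $Q_w(\cdot\,;\lambda')$ has a minimizer for every $\lambda'\in(0,\infty)^d$, and every such minimizer $\beta'$ satisfies*

$$\|\mu(\beta')-\mu(\beta)\|_w\le\max_j|\log(\lambda_j'/\lambda_j)|.\tag{2}$$

*If $\lambda'=t\lambda$ with $t\ge1$, then also*

$$2\|\mu(\beta')-\mu(\beta)\|_w^2\le L_w(\beta')-L_w(\beta).\tag{3}$$

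Lemma 1 controls a subsample fit only at sampled subjects. The next lemma transfers this control to all subjects while preserving prescribed averages. Put $\Delta=\{(p/r)\log(r/p)\}^{1/2}$. In this subsection, $C$ is an absolute constant.

**Lemma 2** *Let $A_i\in\mathbb R^B$ contain $(1,X_i^\top)^\top$ as a subvector, and let $r\ge128B$. There is a deterministic $w$ satisfying (1) such that $\sum_iw_iA_i=n^{-1}\sum_iA_i$, the sampled rows $X_i$ span all rows, and*

$$\|\mu(\beta)-\mu(\beta')\|_n\le2\|\mu(\beta)-\mu(\beta')\|_w+C\Delta\quad\text{for all }\beta,\beta'.\tag{4}$$

The proof combines known devices: exact balancing (Deville and Tillé 2004), iterated discrepancy reduction (Matoušek et al. 1993; Reis and Rothvoss 2020), and a basis of maximal volume (Awerbuch and Kleinberg 2008).

> **Algorithm 1: Subsampling for a range of smoothing parameters**
>
> **Stage 1:** Compute the full-data fits on a finite grid $\Gamma$ of smoothing parameters. Let $A_i$ consist of $1$, $X_i$, and the losses $\ell(y_i,X_i^\top\hat\beta_\lambda)$ and scores $(\hat\mu_{\lambda,i}-y_i)X_i$ for $\lambda\in\Gamma$.
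>
> **Stage 2:** Take the weights of Lemma 2, with $B=(p+1)(|\Gamma|+1)$.

**Theorem 1** *If Assumption 1 holds and $r\ge768p$, Algorithm 1 with a suitable grid gives one subsample such that, for all $\lambda\in\Lambda$,*

$$\operatorname{err}(w;\lambda,\lambda)\le C(\log R)(p/r)^{1/d}+C\Delta,\qquad \inf_{\lambda^*}\operatorname{err}(w;\lambda^*,\lambda)\le C(\log R)(p/r)^{1/d}.$$

For $d\ge3$ and fixed $R>1$, the term $\Delta$ is negligible. With one common parameter, the dependence on $R$ and $d$ disappears.

**Theorem 2** *If Assumption 1 holds and $r\ge768p$, then for every $R\ge1$, Algorithm 1 with a suitable grid gives one subsample such that $\operatorname{err}(w;t\lambda^0,t\lambda^0)\le C\Delta$ for all $t\in[1,R]$.*

Theorem 2 gives the root-$r$ rate, up to a logarithmic factor, along an arbitrarily long smoothing path. It needs no moment, eigenvalue or separation bound.

### 2.3 Lower bounds for GAM

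From now on, $c$ and $C$ are positive constants that depend only on $d,K_1,\dots,K_d$. In Theorem 3 and its proof they may also depend on $R$.

**Theorem 3** *Let $d\ge1$, $d_1\ge3d+7$, $r\ge p$ and $R>1$. Then*

$$\mathcal E(r,R)\ge\mathcal E^*(r,R)\ge c\,(p/r)^{1/d}.$$

*The bound holds on a dataset with $n\le Cr$.*

Theorem 3 applies even if each smoothing parameter varies by only one percent. Since $n\le Cr$, it concerns subsamples that keep a fixed fraction of the data. Wider ranges lead to the following bounds.

**Theorem 4** *Let $d_1\ge3d+7$, $r\ge p$ and $\log R\ge C(r/p)\log r$. Then*

*(a) $\mathcal E(r,R)\ge c$ if $d\ge2$;*

*(b) $\mathcal E^{\rm com}(r,R)\ge c\,(p/r)^{1/2}$ if $d\ge1$.*

Thus Theorem 2 is sharp up to its logarithm, and it has no analogue for two smoothing parameters. Table 1 collects the results.

**Table 1** Minimax errors up to constants, for $d_1\ge3d+7$ and $r\ge768p$. "Wide" refers to the condition on $R$ in Theorem 4.

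| Smoothing parameters | Range | Lower bound | Upper bound |
|---|---|---|---|
| One common | wide | $(p/r)^{1/2}$ | $\Delta$ |
| $d=2$ separate | fixed $R>1$ | $(p/r)^{1/2}$ | $\Delta$ |
| $d\ge3$ separate | fixed $R>1$ | $(p/r)^{1/d}$ | $(p/r)^{1/d}$ |
| $d\ge1$ separate, retuned | fixed $R>1$ | $(p/r)^{1/d}$ | $(p/r)^{1/d}$ |
| $d\ge2$ separate | wide | $1$ | $1$ |

## 3 Worst-case datasets

We construct $N$ test values of $\lambda$. Each makes a different group of $q\asymp p$ observations influential, and each of those observations shifts one fitted coefficient by an amount of order $\kappa$. A subsample much smaller than $Nq$ omits most of them. The difficulty is to prevent it from imitating their effect by reweighting the others.

### 3.1 From a convex program to a dataset

Put $q=\lfloor(d_1-3d-5)/2\rfloor$, so that $q\ge cp$. Let $N$ be even with $Nq\ge40r$, let $\epsilon_k=(-1)^k$, and let $0<\kappa\le1/10$.

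The variable $z$ consists of $a_1,\dots,a_d$, at most $d+2$ *controls* $v$, at most $d$ auxiliary variables $\tau_j$, and *targets* $\theta_1,\dots,\theta_q$. Each control has a prescribed mean $\bar y_v\in\{1/4,2/3,3/4\}$, and each target has mean $1/2$. For $\gamma\in(0,\infty)^d$, consider minimizing

$$\sum_{\text{controls }v}\ell(\bar y_v,v)+\frac1q\sum_{m=1}^q\ell(\tfrac12,\theta_m)+\frac12\sum_j\gamma_ja_j^2\tag{5}$$

subject to homogeneous linear constraints of two kinds:

$$\begin{aligned}&\textit{switches:}&&c_k(a,v)-\kappa\epsilon_k\theta_m\le0&&(k\le N,\ m\le q),\\ &\textit{guards:}&&g_l(a,v,\tau)\le0&&(l\le G).\end{aligned}$$

**Condition 1** Some point satisfies all constraints strictly, and every constraint has nonpositive coefficients on $a$. Bounds on $(a,v)$ and upper bounds on the guards together bound $\tau$. Moreover, $G\le C\min(N,\kappa^{-2})$.

**Condition 2** For each $k\le N$ there is a $\gamma^k$ for which the program has a solution $z^k$ with all controls in $[-1,1]$ and $\sigma(\theta_m)=\frac12+\epsilon_k\nu_k\kappa$ for all $m$, where $\nu_k\in[1/5,1/3]$.

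To realize the program as a GAM, choose points $u_{j1},\dots,u_{jK_j}$ whose evaluation functionals on $\mathcal S_j$ are linearly independent. The functions vanishing at these points form a line. Let $\psi_j$ span it, scaled so that its range contains $[-1,0]$. It has at least two zeros, so $\int(\psi_j'')^2>0$. For $2\le l\le K_j$, take $\varphi_{jl}\in\mathcal S_j$ with $\varphi_{jl}(u_{jl'})=\mathbf 1\{l=l'\}$. By subtracting a multiple of $\psi_j$, arrange that $\int\varphi_{jl}''\psi_j''=0$.

Let $H\ge1$ bound the absolute coefficients on $a$ in all constraints, and let $M$ be large. The sum of the intercept and the smooth terms has the unique form

$$\zeta_0+\sum_j\Big\{MHa_j\psi_j+\sum_{l\ge2}(\zeta_{jl}-\zeta_0)\varphi_{jl}\Big\},$$

since the sum-to-zero constraints only move constants into the intercept.

A *cell* is a set of observations with identical covariates. The default covariates are $x^{(1)}=(1,0,\dots,0)$ and $x^{(2)}=(u_{11},\dots,u_{d1})$. With $\bar n=12Nq$, the dataset has three parts.

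1. **Control and target cells.** Each control or target $v$ has two cells, each marked by its own parametric indicator. Their response means are $\bar y_v$ and $1-\bar y_v$. Each has $\bar n$ observations for a control and $\bar n/q$ for a target. We denote their linear predictors by $\eta_v^+,\eta_v^-$ and identify $v$ with $(\eta_v^+-\eta_v^-)/2$.

2. **Constraint rows.** A constraint $\chi(z)\le0$ gives a row with $y=0$. It has entries $\pm M\partial_v\chi/2$ in the two columns of each control or target $v$. It has entry $M\partial_{\tau_j}\chi$ in a parametric column whose coefficient is $\tau_j$. Its $j$th non-parametric covariate solves $H\psi_j(x)=\partial_{a_j}\chi$. Each switch appears once, and each guard appears $\lceil\kappa^2\bar n\rceil$ times.

3. **Anchor cells.** Each has $\bar n$ observations and response mean $1/2$. One is at the default covariates. There is one more for each replacement of $u_{j1}$ by $u_{jl}$, $l\ge2$, and one for each unused parametric column, which is set to 1 there. Their linear predictors form a vector $\zeta$, which includes $\zeta_0$ and the $\zeta_{jl}$.

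At most $3d+5+2q\le d_1$ parametric columns are used in parts 1 and 2, counting the intercept. Rescaling the non-intercept columns into $[-1,1]$ changes no fitted value.

The vector $(\zeta,\eta,a,\tau)$ is a linear reparametrization of $\beta$. A constraint row has predictor $M\chi(z)+\omega_\chi^\top\zeta$, where $\omega_\chi$ does not depend on $M$. The test values are

$$\lambda_j^k=\frac{2\bar n\,\gamma_j^k}{nM^2H^2\int(\psi_j'')^2}.\tag{6}$$

Below, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ with the program fixed, uniformly over subsamples. For a constant $c_0$, call $\beta$ *$k$-accurate* if $\|\mu(\beta)-\hat\mu_{\lambda^k}\|_n\le c_0\kappa$.

**Lemma 3** *Under Conditions 1 and 2, the dataset satisfies Assumption 1 and $n\le CNq$. There is a constant $c_0>0$ such that, for large $M$, every $k$-accurate $\beta$ has the following properties.*

*(a) $\|\zeta\|_\infty\le1$, each control is within $\kappa$ of its value in $z^k$, and $g_l(z)\le O(1/M)$ for every guard.*

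*(b) At least $0.9q$ targets satisfy $|\sigma(\eta_{\theta_m}^\pm)-(\frac12\pm\epsilon_k\nu_k\kappa)|\le\kappa/10$ for both signs. These targets, called matched, have $|\theta_m|\le3\kappa$.*

Call $w$ *small* if it has at most $4r$ positive entries, each at least $1/(2nr)$, and $\sum_iw_i\le4$. Index the switch rows by $(k,m)$. The next lemma gives a lower bound whenever switches belonging to other test values have negligible influence.

**Lemma 4** *Let Conditions 1 and 2 hold, and let $M$ be large. Suppose that*

$$M\sum_{k'\ne k}w_{k'm}\,\mu_{k'm}(\beta)\le\frac1{20nr}\tag{7}$$

*for every small $w$, every $k$, every $k$-accurate minimizer $\beta$ of $Q_w(\cdot\,;\lambda^k)$, and every matched $m$. Then every scheme of size $r$ satisfies*

$$\max_k\mathrm E\operatorname{err}(w;\lambda^k,\lambda^k)\ge c_0\kappa/6.$$

*If (7) holds for all $k$-accurate $\beta$, whether or not they are minimizers, the same bound holds for the retuned error.*

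### 3.2 Three scenarios

**Scenario 1 (Theorem 3).** The controls are $b_1,\dots,b_d$, each with mean $3/4$, and $s$ and $t$, with means $2/3$ and $1/4$. Let $h_0\le1/10$ be a small constant, and put

$$J=2\lceil(40r/q)^{1/d}\rceil,\qquad N=J^d,\qquad h=h_0/J,\qquad\kappa=h/(20d).$$

Enumerate $\{h,2h,\dots,Jh\}^d$ as $\xi_1,\dots,\xi_N$, and set

$$c_k=2\xi_k^\top(b-s\mathbf 1)-\|\xi_k\|^2s-t.$$

The guards, for $j\le d$ and $l\le J$, are

$$b_j-a_j,\qquad 2lh(b_j-s)-(lh)^2s-\tau_j,\qquad \sum_j\tau_j-t-h^2s/4.\tag{8}$$

The forms $c_k$ define tangent planes of a paraboloid. Points in convex position are also used to isolate observations by Huggins et al. (2016) and Munteanu et al. (2018). Here the smoothing parameters steer the fit itself to the isolating position. There are $qJ^d$ switches, but additivity of $c_k$ lets only $O(dJ)$ guards control them. Each guard can therefore be repeated often enough that an accurate fit must respect it.

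In the remaining scenarios, $N=2\lceil20r/q\rceil$ and $\rho=C_1r^3$ for a large constant $C_1$. There are no auxiliary variables.

**Scenario 2 (Theorem 4(a)).** There is one control $t$, with mean $3/4$, and there are no guards. Put $\kappa=1/10$ and

$$c_k=t-\rho^{-k}a_1-\rho^ka_2.$$

**Scenario 3 (Theorem 4(b)).** The controls $t$ and $s$ have means $3/4$ and $2/3$. Put $h=1/(10N)$ and $\kappa=\sqrt h/10$. For $k\le N$, set

$$c_k=t-khs-\rho^{-k}a_1,\qquad g_k=t-(k+\tfrac12)hs-\rho^{-k-1/2}a_1.$$

## 4 Conclusions

For logistic GAMs with fixed bases and at least $3d+7$ parametric covariates, we found the worst-case accuracy of the best scheme satisfying (1). With $d\ge3$ smoothing parameters varying by a fixed factor, it has order $(p/r)^{1/d}$. The required sample size is then comparable to the number of coefficients in a table of full-data fits on a grid. A root-$r$ guarantee for such models must therefore restrict the data or let the subsample change with the smoothing parameters.

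A factor $\sqrt{\log(r/p)}$ remains in the first two rows of Table 1. We have not determined the rates for models without parametric covariates, or whether the upper bounds can be attained without full-data fits.

## Appendix A Proofs

**Proof of Lemma 1** A vector $v$ is a direction of recession of $Q_w(\cdot\,;\lambda')$ exactly when $S_jv=0$ for all $j$ and $(1-2y_i)X_i^\top v\le0$ whenever $w_i>0$. This does not depend on $\lambda'$. Since a minimizer exists at $\lambda$, these inequalities must be equalities, and the objective is constant along $v$. A finite convex function that is constant along all its directions of recession attains its infimum (Rockafellar 1970, Theorem 27.1).

Put $D=\beta'-\beta$ and $u=\max_j|\log(\lambda'_j/\lambda_j)|$. Since $\sigma'\le1/4$, the score equations give

$$\begin{aligned}4\|\mu(\beta')-\mu(\beta)\|_w^2&\le D^\top\{\nabla L_w(\beta')-\nabla L_w(\beta)\}\\&=\sum_j\{(\lambda_j-\lambda_j')\beta^\top S_jD-\lambda_j'D^\top S_jD\}\\&\le\sum_j\frac{(\lambda_j-\lambda_j')^2}{4\lambda_j\lambda'_j}\,\lambda_j\beta^\top S_j\beta\ \le\ 2(\log2)\sinh^2(u/2).\end{aligned}$$

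The last step uses $Q_w(\beta;\lambda)\le Q_w(0;\lambda)=\log2$. This proves (2) for $u\le1$, and (2) is trivial for $u>1$.

For $t=1$, both sides of (3) vanish by (2). For $t>1$, put $S=\sum_j\lambda_jS_j$. Adding the two optimality inequalities gives $\beta'^\top S\beta'\le\beta^\top S\beta$. Hence, by the Cauchy–Schwarz inequality,

$$D^\top\nabla L_w(\beta)=\beta^\top S\beta-\beta^\top S\beta'\ge0.$$

The quantity $L_w(\beta')-L_w(\beta)-D^\top\nabla L_w(\beta)$ is the $w$-average of the Bernoulli Kullback–Leibler divergences between $\mu_i(\beta)$ and $\mu_i(\beta')$. Pinsker's inequality gives (3). □

**Proof of Lemma 2** We use the theorem of Lovett and Meka (2015), with its tolerance sent to zero by compactness. It states that if $v_l\in\mathbb R^{m'}$ and $t_l\ge0$ satisfy $\sum_l\exp(-t_l^2/16)\le m'/16$, then some $z\in[-1,1]^{m'}$ has at least $m'/2$ entries equal to $\pm1$ and $|v_l^\top z|\le t_l\|v_l\|$ for all $l$.

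If $n\le r$, take the full data. Otherwise choose a basis $\{A_i:i\in I\}$ of maximal volume in the span of the $A_i$. Then $|I|\le B$, and by Cramer's rule every $A_i$ is a combination of this basis with coefficients in $[-1,1]$.

Let $T=\lceil r/p\rceil$ and $\bar\mu_i(\beta)=\lfloor T\mu_i(\beta)\rfloor/T$. On at most $m$ subjects, $\bar\mu(\beta)$ is determined by membership of $\beta$ in at most $mT$ half-spaces of $\mathbb R^p$. For $m\ge p$ it therefore takes at most $(emT/p)^p$ values. The differences $g=\bar\mu(\beta)-\bar\mu(\beta')$ take at most $(emT/p)^{2p}$ values there.

Start from $w_i=1/n$. Suppose that $m>r/2$ weights outside $I$ are positive. Take the $m'=\lceil m/2\rceil$ smallest of them, each of which is at most $2/m$. On these coordinates, apply the theorem with

- threshold $0$ for the $B$ vectors formed by the components of $w_iA_i$;
- threshold $t=\{32p\log(emT/p)\}^{1/2}$ for the vectors $(w_ig_i^2)_i$.

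Its hypothesis holds because $B+1\le m'/16$. Changing the sign of $z$ if necessary, at least $m/8$ entries equal $-1$. Set $w_i'=w_i(1+z_i)$ on these coordinates and keep the other weights. This preserves $\sum_iw_iA_i$, and

$$\big|\|g\|_{w'}^2-\|g\|_w^2\big|\le t(2/m)^{1/2}\|g\|_w,\qquad\text{so}\qquad\|g\|_w\le\|g\|_{w'}+t(2/m)^{1/2}.$$

Repeat until $m\le r/2$. Each step multiplies $m$ by at most $7/8$, so the increments $t(2/m)^{1/2}$ sum to at most $C\Delta$.

Finally, delete the weights below $1/(2nr)$, whose total is at most $1/(4n)$. Restore $\sum_iw_iA_i$ by changing each weight in $I$ by at most $1/(4n)$. These weights remain at least $3/(4n)$, so (1) and the spanning property hold. Also $\|g\|_{\rm old}^2\le\frac43\|g\|_{\rm new}^2+1/(4n)$. Since $n>r$ and $g$ differs from $\mu(\beta)-\mu(\beta')$ by at most $1/T$ in each entry, (4) follows. □

**Proof of Theorem 1** Let $J=\lfloor\{r/(768p)\}^{1/d}\rfloor$. Divide $\Lambda$ into $J^d$ equal cubes on the logarithmic scale, and let $\Gamma$ consist of their centers. Then $128B\le r$. The scores are balanced, so $\hat\beta_{\lambda'}$ minimizes $Q_w(\cdot\,;\lambda')$ for each $\lambda'\in\Gamma$. By Lemma 1, subsample minimizers exist for all $\lambda$.

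Let $\beta$ be such a minimizer at $\lambda\in\Lambda$, and let $\lambda'$ be the center of a cube containing $\lambda$. By (4), and by (2) for both sets of weights,

$$\|\mu(\beta)-\hat\mu_\lambda\|_n\le2\|\mu(\beta)-\hat\mu_{\lambda'}\|_w+C\Delta+\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|_n\le\frac{3\log R}{J}+C\Delta.$$

For the second bound take $\lambda^*=\lambda'$. By (2), all subsample minimizers at $\lambda'$ have the same predictors on the sampled rows, and hence on all rows. The error is $\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|_n\le(\log R)/J$. □

**Proof of Theorem 2** By Lemma 1, $L_n(\hat\beta_{t\lambda^0})$ is continuous and nondecreasing in $t$, with values in $[0,\log2]$. Put $J=\lfloor r/(768p)\rfloor$. Choose at most $J+1$ grid points on the segment, including its ends, between which this loss increases by at most $1/J$. Again $128B\le r$, and the full-data fits on the grid are subsample minimizers.

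Let $\lambda$ lie between consecutive grid points $\lambda'\le\lambda''$, and let $\beta$ minimize $Q_w(\cdot\,;\lambda)$. Applying (3) twice and using the balanced losses,

$$2\|\mu(\beta)-\hat\mu_{\lambda'}\|_w^2\le L_w(\beta)-L_w(\hat\beta_{\lambda'})\le L_w(\hat\beta_{\lambda''})-L_w(\hat\beta_{\lambda'})\le1/J.$$

Likewise $2\|\hat\mu_\lambda-\hat\mu_{\lambda'}\|_n^2\le1/J$. Now apply (4) and the triangle inequality. □

**Proof of Lemma 3** There are at most $C$ anchor and control cells, and the guards contribute at most $G(\kappa^2\bar n+1)\le C\bar n$ rows. Hence $\bar n\le n\le C\bar n$.

Using $\ell(1-y,\eta)=\ell(y,-\eta)$, write $nQ_n(\beta;\lambda^k)/(2\bar n)=\Psi+E_M$. Here $\Psi$ is obtained from (5) by replacing each term $\ell(\bar y_v,v)$, for controls and targets, with $\frac12\{\ell(\bar y_v,\eta_v^+)+\ell(\bar y_v,-\eta_v^-)\}$, and by adding $\frac12\ell(\frac12,\cdot)$ for each entry of $\zeta$. The remainder is

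$$E_M=M^{-2}\zeta^\top P\zeta+\frac1{2\bar n}\sum_{\text{constraint rows}}\log\big\{1+e^{M\chi(z)+\omega_\chi^\top\zeta}\big\}\ge0,$$

where $P$ is positive semidefinite and does not depend on $M$.

The function $\Psi$ is strictly convex and coercive in $(\zeta,\eta,a)$. By Condition 1, $\Psi+E_M$ is strictly convex and coercive in all variables. The same holds for every $\gamma$, which proves Assumption 1.

By convexity of $\ell$, the minimum $\Psi^*$ of $\Psi$ under the constraints is attained at $\zeta=0$, $\eta_v^\pm=\pm v^k$, $a=a^k$, and these coordinates are unique. Strictly feasible points exist arbitrarily close to this solution, and $E_M\to0$ at each of them. Hence

$$\limsup_{M\to\infty}\ \min(\Psi+E_M)\le\Psi^*.$$

At the full-data minimizers, $(\zeta,\eta,a)$ and $E_M$ are therefore bounded. It follows that $\chi(z)\le O(1/M)$ for all constraints, and that $\tau$ is bounded. Every limit point is feasible and has $\Psi\le\Psi^*$. Thus $\zeta\to0$, $\eta_v^\pm\to\pm v^k$ and $E_M\to0$. In particular, the full-data fitted probabilities of all constraint rows tend to zero.

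Now let $\beta$ be $k$-accurate. On a cell containing a fraction $\pi$ of the data, its fitted probability differs from the full-data one by at most $c_0\kappa/\sqrt\pi$. Anchor and control cells have $\pi\ge c$, which gives the first two claims of (a) for small $c_0$. A guard has $\pi\ge c\kappa^2$, so its fitted probability is at most $Cc_0+o(1)\le1/2$. Its predictor is then nonpositive, which gives $g_l(z)\le O(1/M)$.

For large $M$, an unmatched target has a cell with $\pi\ge c/q$ and error at least $\kappa/20$. There are at most $Cc_0^2q\le q/10$ such targets. Finally, $|\operatorname{logit}(\frac12+u)|\le5|u|$ for $|u|\le1/20$, so matched targets have $|\theta_m|\le3\kappa$. □

**Proof of Lemma 4** Fix a small $w$. Call $k$ successful if its error is less than $c_0\kappa$. For each successful $k$, choose a subsample minimizer. In the retuned case, do so at a $\lambda^*$ whose error is less than $c_0\kappa$. Every such minimizer is $k$-accurate.

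If neither cell of a target is sampled, adding the same number to both of its predictors leaves $Q_w$ unchanged. We may therefore choose the minimizer with $\eta_{\theta_m}^+=0$ for all such targets. They are then unmatched, since $\nu_k\ge1/5$.

For each other target $m$, fix a sampled cell. Let $W\ge1/(2nr)$ be its total weight and $\bar y$ its weighted response mean. Neither depends on $k$. The score equation for the indicator of this cell is

$$W(\mu_{\rm cell}-\bar y)=\pm\frac{\kappa M}2\sum_{k'}\epsilon_{k'}w_{k'm}\mu_{k'm}.$$

Suppose that $k$ is successful, $m$ is matched and $w_{km}=0$. Then (7) gives $|\mu_{\rm cell}-\bar y|\le\kappa/20$. Hence $\bar y$ is within $3\kappa/20<\nu_k\kappa$ of $\frac12\pm\epsilon_k\nu_k\kappa$, where the sign is that of the fixed cell. The sign of $\bar y-\frac12$ therefore determines $\epsilon_k$. For each $m$, this can happen for at most $N/2$ values of $k$.

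At most $4r$ pairs $(k,m)$ have $w_{km}>0$. If $N_s$ values of $k$ are successful, Lemma 3(b) gives

$$0.9qN_s\le Nq/2+4r\le0.6Nq.$$

At least $N/3$ values are thus unsuccessful, and the average error over $k$ is at least $c_0\kappa/3$. By (1) and Markov's inequality, $w$ is small with probability at least $1/2$. Taking expectations completes the proof. □

In the remaining proofs we verify Condition 2 through the Karush–Kuhn–Tucker conditions, which suffice by convexity. The switches $(k,m)$ receive multiplier $\nu/q$, and multipliers not mentioned are zero. Stationarity in the targets then reads

$$\theta_m=\epsilon_k\vartheta,\qquad\vartheta=\operatorname{logit}(\tfrac12+\nu\kappa)\in(0,2\kappa].$$

These switches are active when $c_k=\kappa\vartheta$.

**Proof of Theorem 3** Use Scenario 1. The point $b=0$, $s=0$, $\theta=0$, $a_j=\tau_j=1$, $t=d+1$ is strictly feasible. The guards bound each $\tau_j$ from below and their sum from above. Also $G=d+dJ+1\le C\min(N,\kappa^{-2})$. Thus Condition 1 holds.

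Fix $k$ and write $\xi=\xi_k$, with entries $\xi^{(j)}$. For $\nu\in[1/5,1/3]$, define

$$\sigma(t)=\tfrac14+\nu,\qquad\sigma(s)=\tfrac23+\nu(2\,\mathbf 1^\top\xi+\|\xi\|^2),\qquad a=b=s(\mathbf 1+\xi),$$

$$\gamma_j^k=\{\tfrac34-\sigma(b_j)-2\nu\xi^{(j)}\}/b_j,\qquad\tau_j=s(\xi^{(j)})^2.$$

With multiplier $\gamma_j^kb_j$ on the guard $b_j-a_j$, all stationarity equations hold. The switches $(k,m)$ are active if

$$t=s\|\xi\|^2-\kappa\vartheta.\tag{9}$$

The left side of (9) is below $-1/5$ at $\nu=1/5$ and above $1/5$ at $\nu=1/3$. As $h_0\to0$, the right side tends to zero, $s$ and $b_j$ tend to $\log2$, and $\gamma_j^k$ tends to $1/(12\log2)$. These limits are uniform in $J$, $k$ and $\nu$.

We can therefore fix $h_0=h_0(d,R)$ so that (9) has a root $\nu_k$, $s\in[0.6,0.8]$, and all $\gamma_j^k$ are positive and within a factor $R$ of one another. The controls then lie in $[-1,1]$, and by (6) the test values lie in one box $\Lambda$.

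At this point, $c_{k'}=\kappa\vartheta-s\|\xi_{k'}-\xi\|^2$. The other switches are thus at most $4\kappa^2-0.6h^2<0$. The guards (8) equal $0$, $-s(lh-\xi^{(j)})^2$ and $\kappa\vartheta-h^2s/4$, all nonpositive. Hence Condition 2 holds.

It remains to check (7). Let $\beta$ be any $k$-accurate vector, and mark its coordinates by tildes. By Lemma 3(a), $\tilde s\ge1/2$, and $\tilde\xi=\tilde b/\tilde s-\mathbf 1$ satisfies $\|\tilde\xi-\xi\|\le5\sqrt d\,\kappa\le h/4$. For $k'\ne k$ this gives

$$c_{k'}(\tilde z)-c_k(\tilde z)=-\tilde s\big(\|\xi_{k'}-\tilde\xi\|^2-\|\xi-\tilde\xi\|^2\big)\le-\tilde sh^2/2.$$

Adding the last guard in (8) to the $d$ middle guards with $lh=\xi^{(j)}$ gives

$$c_k(\tilde z)\le\tilde sh^2/4+O(1/M).$$

For matched $m$ and large $M$, it follows that

$$c_{k'}(\tilde z)-\kappa\epsilon_{k'}\tilde\theta_m\le-h^2/8+3\kappa^2+O(1/M)\le-h^2/10.$$

The left side of (7) is at most $4M\exp\{-Mh^2/10+O(1)\}$. This tends to zero, while $n$ does not depend on $M$.

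No optimality of $\beta$ was used, so Lemma 4 gives $\mathcal E^*(r,R)\ge c_0\kappa/6\ge c(p/r)^{1/d}$. Finally, $n\le CNq\le Cr$. □

**Proof of Theorem 4** In both scenarios, setting $t=-1$ and all other variables to zero gives a strictly feasible point, and Condition 1 holds. Also $n\le Cr$, and $n$ does not depend on $\rho$ or $M$.

Let $w$ be small, and mark the coordinates of a minimizer of $Q_w(\cdot\,;\lambda^k)$ by tildes. Comparison with $\beta=0$ gives $(\bar n/n)\gamma_j^k\tilde a_j^2\le4\log2$. Only constraint rows involve $a_j$, and their coefficients on it are nonpositive. The score equation for $a_j$ therefore yields

$$|\tilde a_j|\le C(\gamma_j^k)^{-1/2},\qquad M\sum_{\text{constraint rows }i}w_i\tilde\mu_i\,|\partial_{a_j}\chi_i|=\frac{2\bar n}n\gamma_j^k\tilde a_j\le C(\gamma_j^k)^{1/2}.\tag{10}$$

(a) In Scenario 2, take $\nu=1/5$, $t=\operatorname{logit}(11/20)$ and $\alpha=(t-\kappa\vartheta)/2\ge0.09$. Set

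$$a_1=\alpha\rho^k,\qquad a_2=\alpha\rho^{-k},\qquad\gamma_1^k=\nu\rho^{-2k}/\alpha,\qquad\gamma_2^k=\nu\rho^{2k}/\alpha,$$

with $a_j=0$ and $\gamma_j^k=1$ for $j>2$. Stationarity holds, and the switches $(k,m)$ are active. The other switches are at most $t+\kappa\vartheta-\rho\alpha<0$. This verifies Condition 2.

A switch with $k'<k$ has $|\partial_{a_1}\chi|\ge\rho^{1-k}$, and one with $k'>k$ has $|\partial_{a_2}\chi|\ge\rho^{k+1}$. By (10), the left side of (7) is at most $C/\rho$. Thus (7) holds when $C_1$ is large.

The test values lie in a box of ratio $\rho^{2N}$, whose logarithm is at most $C(r/p)\log r$. Lemma 4 with $\kappa=1/10$ proves (a).

(b) In Scenario 3, define

$$\sigma(t)=\tfrac34-\nu,\qquad\sigma(s)=\tfrac23+\nu kh.$$

For $\nu\in[1/5,1/4]$ we have $s\in[0.69,0.81]$, so $(k+\frac13)hs\in(0,0.11)$. Over the same interval, $t$ decreases from more than $0.2$ to $0$. Choose $\nu$ so that $t=(k+\frac13)hs$, and put

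$$\alpha=hs/3-\kappa\vartheta\in[h/5,h],\qquad a_1=\alpha\rho^k,\qquad\gamma_1^k=\dots=\gamma_d^k=\nu\rho^{-2k}/\alpha,$$

with $a_j=0$ for $j>1$. Stationarity holds, and the switches $(k,m)$ are active. The remaining constraints are satisfied:

- switches with $k'>k$ are at most $-2hs/3+\kappa\vartheta<0$;
- guards with $k'\ge k$ are at most $-hs/6$;
- switches and guards with $k'<k$ are at most $1-\rho^{1/2}h/5<0$.

This verifies Condition 2.

Now consider a $k$-accurate minimizer and a matched $m$. By (10), the switches with $k'<k$ contribute at most $C/(\rho\sqrt h)$ to (7). This is at most $1/(40nr)$ for large $C_1$.

Also by (10), $|\tilde a_1|\le C\rho^k$. Lemma 3(a), applied to the control $s$ and the guard $g_k$, gives $\tilde s\ge1/2$ and

$$\tilde t-(k+\tfrac12)h\tilde s\le C\rho^{-1/2}+O(1/M).$$

For $k'>k$, and for large $C_1$ and $M$, it follows that

$$c_{k'}(\tilde z)-\kappa\epsilon_{k'}\tilde\theta_m\le-h/4+3\kappa^2+C\rho^{-1/2}+O(1/M)\le-h/10.$$

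These switches contribute $o(1)$, so (7) holds.

By (6), the test values are multiples of one vector. Their ratios are at most $C\rho^{2N}$, whose logarithm is at most $C(r/p)\log r$. Lemma 4 gives $\mathcal E^{\rm com}(r,R)\ge c_0\kappa/6\ge c(p/r)^{1/2}$. □
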